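\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Polynomial Worst-Case Efficiency Loss for Randomized False-name-proof Combinatorial Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that randomization cannot make false-name-proof combinatorial auctions approximately efficient. Consider a mechanism for $m$ items and any number of agents with arbitrary monotone valuations. Suppose that it treats the agents symmetrically and that, in expectation, it is false-name-proof, is individually rational, and never pays an agent. Then its worst-case efficiency ratio is $O(m^{-c})$ for every $c<c^*$, where $c^*=0.4186\ldots$ solves $c^*8^{c^*}=1$. No computational restriction is imposed. Earlier bounds on this ratio required determinism and independence of irrelevant goods. Our proof shows that, although all bids must be honored, false-name-proofness already implies a limited form of false-name-proofness with bid withdrawal.
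\end{abstract}

\section{Introduction}

An Internet auction usually cannot tell whether two accounts belong to the same person. A bidder may therefore take part under several identities. Yokoo, Sakurai and Matsubara~\cite{YSM} called a mechanism \emph{false-name-proof (FNP)} if a single truthful bid is always an optimal strategy. They proved that no FNP combinatorial auction is efficient.

This raises the question of how much efficiency must be given up. For $m$ items, Iwasaki \emph{et al.}~\cite{Iwasaki} bounded the worst-case efficiency ratio by $\frac{2}{m+1}$. Guo and Conitzer~\cite{GC} obtained $\frac1m$ under the stronger requirement of \emph{false-name-proofness with withdrawal (FNPW)}, where a manipulator may abandon some identities instead of paying for them. Both results concern deterministic mechanisms that satisfy an extra axiom, independence of irrelevant goods (IIG).

These results leave open whether a lottery could achieve a constant fraction of the optimal efficiency. A lottery can give each of several conflicting bids a chance of winning. It can also correlate these chances so that a manipulator's identities rarely win together. We show that a polynomial loss is nevertheless unavoidable, even if the incentive constraints hold only in expectation.

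Our starting point is an observation of Guo and Conitzer: under FNPW, an agent's utility cannot increase when further bids arrive, because she could have submitted those bids herself and withdrawn them. Under FNP she would have to pay for them. However, some bids can be made almost free.

\begin{example}
There are two items $A,B$. Agent 1 is single-minded on $\{B\}$ with valuation $3$, and agent 2 is single-minded on $\{A\}$. Add $n$ copies of a bid of $2$ on $\{A,B\}$. Let $q_n$ be the probability that a symmetric, individually rational, pay-only FNP mechanism gives $\{A,B\}$ to one of the copies.

Agent 1 could submit the last copy herself. It wins with probability $q_n/n$, which is worth $3q_n/n$ to her and costs at most $2q_n/n$. So her truthful utility against $n-1$ copies exceeds her truthful utility against $n$ copies by at least $q_n/n$. Her utility lies in $[0,3]$, so $\sum_n q_n/n\le 3$, and $q_n$ is arbitrarily small for suitable $n$.

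Now agent 2 can submit these $n$ copies at almost no cost. That is, the presence of agent 1 lets agent 2 act as if she could withdraw them.
\end{example}

We turn this effect into a lower bound on payments. Roughly, an additive agent who wins many items must pay half of her declared value for them. Her expected share must then grow in proportion to her bid. Since the share of a high bidder is at most one, the share of a low bidder is small, even when the low bidders together account for nearly all of the optimal efficiency.

\section{Related Research and Contributions}

Our main result (Theorem~\ref{th:main}) is that every symmetric, individually rational, pay-only FNP mechanism for general combinatorial auctions has worst-case efficiency ratio $O(m^{-c})$, for every $c<0.4186\ldots$. In particular, the ratio is $O(m^{-5/12})$. To our knowledge, no bound tending to zero was previously known for randomized mechanisms. Table~\ref{tab} gives the comparison. The earlier bounds are numerically stronger, but they apply to a much smaller class of mechanisms.

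\begin{table}[ht]
\centering
\caption{Upper bounds on the worst-case efficiency ratio}
\label{tab}
\begin{tabular}{|l|l|l|c|}
\hline
Source & Incentives & Main restrictions & Bound\\
\hline
\cite{Iwasaki} & FNP & symmetric, deterministic, IIG & $2/(m+1)$\\
\cite{GC} & FNPW & symmetric, deterministic, IIG & $1/m$\\
Theorem~\ref{th:main} & FNP in expectation & symmetric & $O(m^{-0.418})$\\
\hline
\end{tabular}
\end{table}

We also bound the ratio on profiles where at most $k$ agents can obtain positive value at once. If $m\ge k^2$, it is $O(k^{-c})$ for every $c<\frac12$ (Theorem~\ref{th:winners}). In both theorems, symmetry can be dropped if a manipulator may use any unused identifiers (Proposition~\ref{prop:names}).

On the positive side, the Set mechanism~\cite{Yokoo03}, a Vickrey auction for the grand bundle, is FNP and has ratio $\frac1m$. The VCG mechanism is FNP for gross substitutes~\cite{LLN}. Other work evaluates VCG under false-name bids with solution concepts weaker than dominant strategies~\cite{AV,GLT,GT}.

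Several ideas in our proof have precedents. The use of withdrawal to compare profiles of different sizes is due to Guo and Conitzer~\cite{GC}. The replication argument with the harmonic series is due to Pan \emph{et al.}~\cite[Lemma~1]{Pan}, who used it for a single good to characterize the second-price auction. We apply it to combinatorial bids, in order to make withdrawal available to a third party. Immorlica \emph{et al.}~\cite{IMM} combined monotonicity in the set of agents with random symmetric instances to bound cost-sharing schemes. Dughmi and Vondr\'ak~\cite{DV} amplified a small gap over many levels of valuations built on random bisections, to prove computational hardness for truthful mechanisms.

\section{Formalization}\label{sec:form}

We use the following notation.
\begin{itemize}
\item $G$ is the set of $m$ items.
\item A \emph{type}, or \emph{bid}, is a monotone function $v:2^G\to[0,\infty)$ with $v(\emptyset)=0$. Agents are risk neutral and have quasi-linear utilities.
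\item A \emph{profile} is a finite multiset of bids. We write $+$ for multiset union and $nZ$ for $n$ copies of the profile $Z$.
\item On each profile, a \emph{mechanism} gives each bid $b$ a random bundle $S_b$ and charges it an expected payment $p_b$. The bundles are disjoint, and items may be left unallocated.
\item $u(v\mid O)=\E[v(S_v)]-p_v$, evaluated on the profile $O+v$, is the truthful utility of type $v$ against the bids $O$.
\end{itemize}

We call a mechanism \emph{feasible} if it satisfies the following conditions.
\begin{itemize}
\item \emph{Pay-only:} $p_b\ge0$.
\item \emph{Individual rationality:} $p_b\le\E[b(S_b)]$.
\item \emph{Symmetry over agents:} reordering the bids reorders the outcome distribution accordingly. In particular, equal bids are treated equally.
\end{itemize}
Thus $0\le u(v\mid O)\le v(G)$.

\begin{definition}\textbf{FNP.}
A mechanism is FNP if, for every type $v$, profile $O$ and nonempty profile $Y$,
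\[
u(v\mid O)\ \ge\ \E\Big[v\Big(\bigcup_{b\in Y}S_b\Big)\Big]-\sum_{b\in Y}p_b,
\]
where the right-hand side is evaluated on $O+Y$.
\end{definition}

The case $|Y|=1$ is strategy-proofness in expectation. Every fixed lottery over deterministic FNP mechanisms satisfies the definition.

The \emph{efficiency ratio} on a profile is $\E\sum_b b(S_b)$ divided by the maximum total value of an allocation, when that maximum is positive. The \emph{worst-case efficiency ratio} is its infimum over all profiles.

We may assume that the mechanism is also \emph{symmetric over items}. To achieve this, relabel the items uniformly at random, run the mechanism, and undo the relabeling. Feasibility and FNP are preserved, because they are preserved by relabeling and by averaging. If the new mechanism has ratio $r$ on some profile, then the original has ratio at most $r$ on a relabeling of it.

From now on, we fix a feasible FNP mechanism that is symmetric over items. All random profiles below have finite support.

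\section{Simulating Bid Withdrawal}

We first identify the bids that an agent is always willing to take over.

\begin{definition}\textbf{Covering.}
A type $h$ \emph{covers} a bid $z$ if $h(S\cup S')-h(S)\ge z(S')$ for all disjoint $S,S'\subseteq G$.
\end{definition}

An agent loses nothing by honoring bids that she covers herself.

\begin{proposition}\label{prop:own}
Suppose that $w$ covers every bid in $X$. Then, for every profile $O$ and bid $v$,
\[
u(w\mid O)\ge\E[w(S_v)]-p_v,
\]
where the right-hand side is evaluated on $O+X+v$.
\end{proposition}

The next proposition deals with bids that \emph{someone else} covers. After enough replication, they obey the monotonicity property of FNPW mechanisms up to an arbitrarily small error.

\begin{proposition}\label{prop:withdraw}
Let $\eps,\eta>0$ and let $Z$ be a fixed profile. Let the bids $v,h$ and the profiles $C,X$ be jointly random. Suppose that, in every realization, $X\subseteq Z$ and $h$ covers $(1+\eps)z$ for each $z\in Z$. Then there is an integer $n$ with $1\le n\le\lceil\exp(\E[h(G)]/(\eps\eta))\rceil$ such that
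\[
\E\,u(v\mid C+h+nZ)\ \le\ \E\,u(v\mid C+h+X)+\eta .
\]
\end{proposition}

\section{A Manipulation with Two Identities}\label{sec:gadget}

We now construct an agent who has many rivals, and who can split into two identities that each cover all of those rivals.

Fix a real $\eps\in(0,\frac1{10}]$, positive integers $N,K$, and a real $\theta$ such that
\begin{equation}\label{eq:param}
K\ge\theta\ge\eps^{-2}\ln(4N^2).
\end{equation}
Put
\[
\gamma=(1-\eps)^2,\qquad \rho=\tfrac12-2\eps,\qquad \lambda(s)=\max\{\rho s-\theta,0\}.
\]
Call $\varphi:[0,\infty)\to[0,\infty)$ \emph{admissible} if it is convex and $\varphi(s)\le s$ for all $s$. Such a function vanishes at $0$, is nondecreasing, and satisfies $\varphi(s+s')\ge\varphi(s)+\varphi(s')$. For $Q\subseteq G$, define the type
\[
\varphi^Q(S)=\varphi(|S\cap Q|).
\]
It covers every bid $z$ with $z\le\varphi^Q$ pointwise.

\begin{definition}\textbf{The gadget for $(\varphi,T,H)$.}
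Let $\varphi$ be admissible, and let $T,H$ be disjoint sets of $K$ items each. A \emph{cut} is an unordered partition of $T\cup H$ into two sets of size $K$. Let $\Gamma_0=\{T,H\}$, and draw cuts $\Gamma_1,\dots,\Gamma_N$ independently and uniformly.
\begin{itemize}
\item For $0\le j\le N$ and $P\in\Gamma_j$, let
\[
g_{j,P}(S)=\gamma\,\varphi\Big(\min_{i\ne j}\ \min_{Q\in\Gamma_i}|S\cap P\cap Q|\Big),
\qquad
x_j(S)=\sum_{P\in\Gamma_j}g_{j,P}(S).
\]
Here $i$ ranges over $\{0,\dots,N\}\setminus\{j\}$. The manipulator has type $x_0$. The profile $X$ of \emph{rivals} consists of $x_1,\dots,x_N$.
\item The manipulator's two \emph{identities} are
\[
v(S)=(1-\eps)\varphi^T(S)+\eps g_{0,T}(S),\qquad
h(S)=(1-\eps)\varphi^H(S)+\eps g_{0,H}(S).
\]
\item The \emph{crowd} $Z$ contains $N$ copies of each bid that can be obtained from a possible value of $x_1$ by a permutation of $G$ fixing $H$ pointwise.
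\end{itemize}
\end{definition}

The crowd is finite and is not random. It always contains $X$, and it is invariant under every permutation that fixes $H$ pointwise. So it gives no indication of which items form $T$.

For $i\ne j$ and $Q\in\Gamma_i$, superadditivity of $\varphi$ gives
\begin{equation}\label{eq:dom}
x_j(S)\le\gamma\sum_{P\in\Gamma_j}\varphi(|S\cap P\cap Q|)\le\gamma\,\varphi^Q(S).
\end{equation}
Taking $i=0$, we see that $\varphi^T$ covers every rival, and that $z\le\gamma\varphi^H$ for every $z\in Z$. Since $(1+\eps)\gamma\le1-\eps$ and $g_{0,H}$ is monotone, $h$ covers $(1+\eps)z$ for every $z\in Z$. Also, $h\le\varphi^H$, and $h(S)$ depends only on $S\cap H$.

Define the operator $F$ by
\[
(F\varphi)(s)=(1-\eps)\varphi(s)+\eps\gamma\,\varphi(\lambda(s)).
\]
It preserves admissibility, because $\lambda$ is convex, $\lambda(s)\le s$, and $\varphi$ is convex and nondecreasing. As the next proof shows, $v$ is very likely to value a random $s$-element subset of $T$ at $(F\varphi)(s)$ or more.

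\begin{proposition}\label{prop:step}
Consider the gadget for $(\varphi,T,H)$. Let $C$ be a random profile, independent of the cuts, each realization of which is invariant under all permutations of $T\cup H$. Let $\psi$ be admissible, with $\psi\le F\varphi+d$ for a constant $d\ge0$. Then there is an integer $n$ with $1\le n\le\lceil e^{N/\eps}\rceil$ such that
\[
\E\,u(\psi^T\mid C+h+nZ)\ \le\ (1-\eps)\,\E\,u(\varphi^T\mid C+h)+d+\frac{3K}{N}.
\]
\end{proposition}

For linear $\varphi$ and large $s$, $(F\varphi)(s)$ is about $(1-\frac\eps2)\varphi(s)$. That is, by adding a crowd and lowering an agent's valuation by a factor of about $1-\frac\eps2$, we lower her utility by a factor of $1-\eps$, up to the error terms. The crowd's total value in any allocation is at most $K$, however many bids it contains.

\section{Worst-Case Efficiency Ratio of Randomized FNP Mechanisms}

We apply Proposition~\ref{prop:step} repeatedly, with the same set $T$ and a new set $H$ each time. At the end, the agent interested in $T$ is indistinguishable from $N-1$ other agents. An efficiency guarantee then bounds her utility from below.

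\begin{proposition}\label{prop:chain}
Assume \eqref{eq:param}, and let $L\ge1$ and $m\ge(N+L)K$. Let $\varphi_0,\dots,\varphi_L$ be admissible, with $\varphi_0(K)>0$ and
\[
\varphi_{t-1}\le F\varphi_t+d_t\qquad(1\le t\le L)
\]
for constants $d_t\ge0$. Then there is a profile whose efficiency ratio $r$ satisfies
\[
\frac{r\,\varphi_0(K)}2\ \le\ (1-\eps)^LK+\sum_{t=1}^L(1-\eps)^{t-1}d_t+\frac{4LK}{N}.
\]
On this profile, every allocation gives positive value to at most $N+LK$ agents.
\end{proposition}

It remains to choose the functions. With linear functions, the offset $\theta$ in $\lambda$ produces errors $d_t$, which are harmless while the agent expects to win many items. Below that level we switch to iterates of $F$, for which $d_t=0$. Balancing the two stages gives our main result.

\begin{theorem}\label{th:main}
Let $c^*=0.4186\ldots$ be the solution of $c^*8^{c^*}=1$. For every $0<c<c^*$ there is an $m_0$ such that, for all $m\ge m_0$, every feasible FNP mechanism for $m$ items, deterministic or randomized, has worst-case efficiency ratio at most $m^{-c}$.
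\end{theorem}

In terms of the number of possible winners, the linear stage alone gives an exponent approaching $\frac12$.

\begin{theorem}\label{th:winners}
For every $0<c<\frac12$ there is a $k_0$ such that the following holds whenever $k\ge k_0$ and $m\ge k^2$. Every feasible FNP mechanism for $m$ items has efficiency ratio at most $k^{-c}$ on some profile for which no allocation gives positive value to more than $k$ agents.
\end{theorem}

Finally, a mechanism cannot avoid these bounds by favoring particular identifiers, if identifiers are freely available.

\begin{proposition}\label{prop:names}
Suppose that bids carry identifiers from an infinite set, and that FNP holds against every agent who uses her own identifier together with any unused ones. Then Theorems~\ref{th:main} and~\ref{th:winners} hold for individually rational, pay-only mechanisms without symmetry over agents.
\end{proposition}

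\section{Conclusion}

In general combinatorial auctions, feasible FNP mechanisms lose a polynomial factor of efficiency in the worst case, even with randomization and unlimited computation. The proof uses bid withdrawal as a tool in a model that does not permit it.

We do not claim that the exponent $c^*$ is optimal. Our profiles contain complementarities, and the number of bids in them can be exponential in a power of $m$. The results therefore do not settle the case of submodular valuations, or the case of a small known bound on the number of identities.

\appendix
\section{Proofs}

We use two facts. First, if $h$ covers $z_1,\dots,z_k$ and the sets $S,S_1,\dots,S_k$ are disjoint, then adding the sets one at a time gives
\begin{equation}\label{eq:cover}
h(S\cup S_1\cup\dots\cup S_k)\ge h(S)+\sum_i z_i(S_i).
\end{equation}
The second is Hoeffding's inequality for sampling without replacement~\cite{Hoeffding}. Let $J$ count the marked elements in a uniformly random $s$-element subset of a finite set, where $s\ge1$. Then $\Pr[J\le\E J-a]\le e^{-2a^2/s}$ for all $a\ge0$.

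\begin{proof}[Proof of Proposition~\ref{prop:own}]
An agent of type $w$ facing $O$ can submit $v$ together with all bids in $X$. By FNP and \eqref{eq:cover},
\[
u(w\mid O)\ge\E[w(S_v)]-p_v+\sum_{x\in X}\big(\E[x(S_x)]-p_x\big).
\]
Each term of the sum is nonnegative by individual rationality.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:withdraw}]
Let $f_n=\E\,u(h\mid C+v+nZ)$ for $n\ge0$. Let $P_n$ be the expected total payment of the bids $nZ$ on the profile $C+v+h+nZ$. By symmetry over agents, each of the $n$ copies of $Z$ pays $P_n/n$ in expectation.

An agent of type $h$ facing $C+v+(n-1)Z$ can submit $h$ together with one copy of $Z$. By \eqref{eq:cover} and individual rationality, that copy adds at least $(1+\eps)P_n/n$ to her expected value. It adds $P_n/n$ to her expected payment. Hence FNP gives
\[
f_{n-1}\ge f_n+\eps P_n/n .
\]
Let $\bar n=\lceil\exp(\E[h(G)]/(\eps\eta))\rceil$. Summing over $n\le\bar n$, we get
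\[
\eps\sum_{n=1}^{\bar n}\frac{P_n}{n}\le f_0-f_{\bar n}\le\E[h(G)]\le\eps\eta\sum_{n=1}^{\bar n}\frac1n .
\]
So $P_n\le\eta$ for some $n\le\bar n$. Fix this $n$.

An agent of type $v$ facing $C+h+X$ can submit $v$ together with the bids that remain when $X$ is removed from $nZ$. The resulting profile is $C+v+h+nZ$. The extra items cannot lower her value. Since payments are nonnegative, her extra bids cost at most $P_n$ in expectation. By FNP,
\[
\E\,u(v\mid C+h+X)\ge\E\,u(v\mid C+h+nZ)-\eta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:step}]
Unless stated otherwise, expectations are over $C$, the cuts, and the mechanism's lottery.

\medskip\noindent\emph{Step 1: the manipulator's truthful utility is small.}
We claim that
\begin{equation}\label{eq:small}
\E\,u(x_0\mid C+X)\le K/N .
\end{equation}
Any cut can be mapped to $\{T,H\}$ by a permutation of $T\cup H$. Such a permutation preserves $C$ and the joint distribution of $\Gamma_1,\dots,\Gamma_N$. By symmetry over items, the left-hand side of \eqref{eq:small} is therefore unchanged if $\Gamma_0$ is also drawn uniformly and independently.

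In that experiment, $x_0,\dots,x_N$ are exchangeable and independent of $C$. So all $N+1$ of them have the same expected utility on the profile $C+X+x_0$. Applying \eqref{eq:dom} to both sides of one cut gives $x_j(S)\le\frac12|S\cap(T\cup H)|$. Hence their total value in any allocation is at most $K$. Payments are nonnegative, so each has expected utility at most $K/(N+1)$. This proves \eqref{eq:small}. From here on, $\Gamma_0=\{T,H\}$ again.

\medskip\noindent\emph{Step 2: each identity pays almost what its bundle is worth to the manipulator.}
In this step and the next, bundles and payments refer to the profile $C+X+v+h$. An agent of type $x_0$ facing $C+X$ can submit $v$ and $h$. By monotonicity, $x_0(S_v\cup S_h)\ge g_{0,T}(S_v)+g_{0,H}(S_h)$. So FNP and \eqref{eq:small} give
\[
\E[g_{0,T}(S_v)-p_v]+\E[g_{0,H}(S_h)-p_h]\le K/N .
\]
A permutation of $T\cup H$ that exchanges $T$ and $H$ preserves $C$ and the distribution of the cuts. It exchanges the roles of $(v,g_{0,T})$ and $(h,g_{0,H})$. The two expectations are therefore equal, and in particular
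\begin{equation}\label{eq:pay}
\E[g_{0,T}(S_v)-p_v]\le K/N .
\end{equation}
No assumption on the correlation between $S_v$ and $S_h$ is needed.

\medskip\noindent\emph{Step 3: removing the rivals.}
The type $\varphi^T$ covers every bid in $X$. Proposition~\ref{prop:own}, with $O=C+h$, gives
\[
\E[\varphi^T(S_v)-p_v]\le\E\,u(\varphi^T\mid C+h).
\]
Multiply this by $1-\eps$ and add $\eps$ times \eqref{eq:pay}. By the definition of $v$,
\begin{equation}\label{eq:three}
\E\,u(v\mid C+h+X)\le(1-\eps)\,\E\,u(\varphi^T\mid C+h)+K/N .
\end{equation}

\medskip\noindent\emph{Step 4: adding the crowd.}
We checked in Section~\ref{sec:gadget} that Proposition~\ref{prop:withdraw} applies. Take $\eta=K/N$. Since $h(G)\le K$, there is an $n\le\lceil e^{N/\eps}\rceil$ with
\begin{equation}\label{eq:four}
\E\,u(v\mid C+h+nZ)\le\E\,u(v\mid C+h+X)+K/N .
\end{equation}

\medskip\noindent\emph{Step 5: replacing $v$ by $\psi^T$.}
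An agent of type $v$ facing $C+h+nZ$ can bid $\psi^T$. Let $S$ be the part of her resulting bundle that lies in $T$, and let $s=|S|$. Each of $C$, $h$, $Z$ and $\psi^T$ is invariant under permutations of $T$. Hence, conditionally on $C$, on all the cuts and on $s$, the set $S$ is a uniformly random $s$-element subset of $T$.

Call the cuts \emph{balanced} if $|Q\cap T|\ge(\frac12-\eps)K$ for each of the $2N$ sides $Q$ of $\Gamma_1,\dots,\Gamma_N$. By Hoeffding's inequality, they fail to be balanced with probability at most $2Ne^{-2\eps^2K}$.

Now condition on $C$, on balanced cuts, and on $s\ge1$. For each side $Q$, the mean of $|S\cap Q|$ is at least $(\frac12-\eps)s=\rho s+\eps s$. Therefore
\[
\Pr\big[\,|S\cap Q|<\rho s-\theta\,\big]\le e^{-2(\eps s+\theta)^2/s}\le e^{-8\eps\theta}.
\]
For $s=0$ this event is impossible. By \eqref{eq:param}, both $e^{-2\eps^2K}$ and $e^{-8\eps\theta}$ are at most $1/(4N^2)$. So, with overall probability at least $1-1/N$, all $2N$ sides satisfy $|S\cap Q|\ge\lambda(s)$.

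In that event, $v(S)\ge(F\varphi)(s)\ge\psi(s)-d$. Otherwise, $v(S)\ge0\ge\psi(s)-K$. Thus $\E[v(S)]\ge\E[\psi(s)]-d-K/N$. Her payment is that of a truthful agent of type $\psi^T$, so strategy-proofness gives
\[
\E\,u(v\mid C+h+nZ)\ge\E\,u(\psi^T\mid C+h+nZ)-d-K/N .
\]
Combining this with \eqref{eq:three} and \eqref{eq:four} proves the proposition.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:chain}]
Choose disjoint sets $T_1,\dots,T_N,H_1,\dots,H_L$ of $K$ items each, and let $T=T_1$. Let $b_i=\frac12\varphi_0^{T_i}$. For each $t$, build the gadget for $(\varphi_t,T,H_t)$, using independent cuts for different $t$. Let $h_t$ be its identity on $H_t$, and let $Z_t$ be its crowd.

Let $O_L$ be the profile consisting of $b_2,\dots,b_N,h_1,\dots,h_L$. We choose nonrandom integers $n_L,n_{L-1},\dots,n_1$, in this order, and put
\[
O_{t-1}=O_t+n_tZ_t,\qquad a_t=\E\,u(\varphi_t^T\mid O_t).
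\]

Suppose that $n_L,\dots,n_{t+1}$ have been chosen. Let $C_t$ be $O_t$ with the bid $h_t$ removed. It is independent of the cuts of gadget $t$. It is also invariant under permutations of $T\cup H_t$. Indeed, the bids $b_2,\dots,b_N$ and $h_j$ for $j\ne t$ ignore these items, and each $Z_j$ with $j>t$ is invariant under all permutations that fix $H_j$ pointwise. So Proposition~\ref{prop:step}, with $\psi=\varphi_{t-1}$, provides an $n_t$ such that
\[
a_{t-1}\le(1-\eps)a_t+d_t+3K/N .
\]
Since $a_L\le\varphi_L(K)\le K$, it follows that
\begin{equation}\label{eq:upper}
a_0\le(1-\eps)^LK+\sum_{t=1}^L(1-\eps)^{t-1}d_t+\frac{3LK}{N}.
\end{equation}

Let $r$ be the smallest efficiency ratio among the finitely many realizations of $O_0+b_1$. Fix any realization. Its optimal efficiency is at least $N\varphi_0(K)/2$, since each $b_i$ can be given $T_i$. The bid $h_t$ and each bid in $Z_t$ value a set $S$ at no more than $|S\cap H_t|$. So all bids other than $b_1,\dots,b_N$ have total value at most $LK$ in any allocation, and at most $LK$ of them have positive value. This proves the last claim of the proposition.

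Exchanging two of the sets $T_i$ preserves the profile. By symmetry, $b_1,\dots,b_N$ receive the same expected value from the mechanism's lottery. Therefore
\[
\E[b_1(S_{b_1})]\ge\frac{r\varphi_0(K)}2-\frac{LK}N .
\]
An agent of type $\varphi_0^T=2b_1$ facing $O_0$ can bid $b_1$. By individual rationality, her utility from doing so is $2\E[b_1(S_{b_1})]-p_{b_1}\ge\E[b_1(S_{b_1})]$. Averaging over the realizations gives
\[
a_0\ge\frac{r\varphi_0(K)}2-\frac{LK}N .
\]
Together with \eqref{eq:upper}, this proves the proposition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Constants in asymptotic notation for growing $K$ or $\ell$ may depend on $\eps$, but not on the mechanism.

\medskip\noindent\emph{The functions.}
Let
\[
\mu=1-\eps+\eps\gamma\rho\in(1-\eps,1),\qquad
\kappa=\frac{\ln(1/\mu)}{\ln(\mu/(1-\eps))}.
\]
As $\eps\to0$, we have $\mu=1-\frac\eps2+O(\eps^2)$, and hence $\kappa\to1$.

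Given integers $K\ge2$ and $L_1\ge0$, let $L_2$ be the least integer with $(\mu/(1-\eps))^{L_2}\ge K$. Put
\[
L=L_1+L_2,\qquad D=(1-\eps)^{L_1}\mu^{L_2},\qquad N=\lceil K/D\rceil .
\]
Then $L_2=O(\log K)$ and $\mu^{-L_2}=\Theta(K^\kappa)$, so
\begin{equation}\label{eq:N}
N=\Theta\big(K^{1+\kappa}(1-\eps)^{-L_1}\big).
\end{equation}
Suppose for now that $\theta$ satisfies \eqref{eq:param} and that $m\ge(N+L)K$.

For $L_1\le t\le L$, let $\varphi_t(s)=\mu^{L-t}s$. For $t>L_1$, let $d_t=\theta\mu^{L-t+1}$. Using $\lambda(s)\ge\rho s-\theta$ and $\eps\gamma\le\mu$, we get for $t>L_1$ that
\[
(F\varphi_t)(s)\ge\mu^{L-t}(\mu s-\eps\gamma\theta)\ge\varphi_{t-1}(s)-d_t .
\]
For $1\le t\le L_1$, let $\varphi_{t-1}=F\varphi_t$ and $d_t=0$. All these functions are admissible.

We bound the three terms in Proposition~\ref{prop:chain}. The choice of $L_2$ gives $(1-\eps)^LK\le D$. Since $1-\eps\le\mu$, we have $(1-\eps)^{t-1}d_t\le\theta D$ for every $t$. Finally, $K/N\le D$. So the three terms sum to at most $(1+\theta L+4L)D\le6\theta LD$.

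Let $\lambda^{(j)}$ be the $j$-th iterate of $\lambda$. Since $\rho<\frac12$, we have $\lambda^{(j)}(K)\ge\rho^jK-2\theta$. Expanding $F^{L_1}$ and keeping one term gives, for every integer $0\le\ell\le L_1$,
\begin{align*}
\varphi_0(K)&=\mu^{L_2}\sum_{j=0}^{L_1}\binom{L_1}{j}(1-\eps)^{L_1-j}(\eps\gamma)^j\lambda^{(j)}(K)\\
&\ge D\binom{L_1}{\ell}(\eps\gamma)^\ell(\rho^\ell K-2\theta).
\end{align*}
If $\rho^\ell K>2\theta$, Proposition~\ref{prop:chain} therefore yields a profile with ratio
\begin{equation}\label{eq:r}
r\le\frac{12\,\theta L}{\binom{L_1}{\ell}(\eps\gamma)^\ell(\rho^\ell K-2\theta)}.
\end{equation}

\medskip\noindent\emph{The parameters.}
For a large integer $\ell$, take
\[
\theta=\ell^2,\qquad K=\lceil3\theta\rho^{-\ell}\rceil,\qquad L_1=\Big\lceil\frac{\ell}{c^*\eps}\Big\rceil .
\]
Then $L=O(\ell)$ and $\ln N=O(\ell)$, so \eqref{eq:param} holds for large $\ell$. Also, $\rho^\ell K-2\theta\ge\theta$. From $\binom{L_1}{\ell}\ge(L_1-\ell)^\ell/\ell!$ and $\ell!\le e\ell(\ell/e)^\ell$, we get
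\[
\binom{L_1}{\ell}(\eps\gamma)^\ell\ge\frac{e^{\alpha\ell}}{e\ell},
\qquad\text{where}\quad
\alpha=1+\ln\Big(\gamma\Big(\frac1{c^*}-\eps\Big)\Big).
\]
So \eqref{eq:r} gives $r=O(\ell^2e^{-\alpha\ell})$. By \eqref{eq:N}, the required number of items $m_\ell=(N+L)K$ satisfies
\[
\ln m_\ell=\beta\ell+O(\log\ell),
\qquad\text{where}\quad
\beta=(2+\kappa)\ln\frac1\rho+\frac1{c^*\eps}\ln\frac1{1-\eps}.
\]
The equation defining $c^*$ says that $\ln(1/c^*)=c^*\ln8$. Hence
\[
\lim_{\eps\to0}\frac\alpha\beta=\frac{1+\ln(1/c^*)}{\ln8+1/c^*}=c^* .
\]

Given $c<c^*$, fix $\eps$ with $\alpha/\beta>c$. For large $m$, take the largest $\ell$ with $m_\ell\le m$. This $\ell$ tends to infinity with $m$. Since $m<m_{\ell+1}$, we have $\ln m\le\beta\ell+O(\log\ell)$. As $\alpha>c\beta$, it follows that $r\le m^{-c}$ for all sufficiently large $m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:winners}]
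We use the functions from the previous proof with $L_1=\ell=0$. Since $c<\frac12$, we can fix $\eps$ and $c'$ such that $c<c'<1/(1+\kappa)$. Let $K=\lceil k^{c'}\rceil$ and $\theta=(\ln K)^2$.

Then $L=O(\log K)$, and \eqref{eq:N} gives $N=\Theta(K^{1+\kappa})=o(k)$. So, for large $k$, condition \eqref{eq:param} holds, $K>2\theta$, $N+LK\le k$, and $(N+L)K\le k^2\le m$. By \eqref{eq:r}, the profile from Proposition~\ref{prop:chain} has ratio
\[
r\le\frac{12\,\theta L}{K-2\theta}=O\Big(\frac{\log^3K}{K}\Big).
\]
This is at most $k^{-c}$ for large $k$. On this profile, at most $N+LK\le k$ agents can have positive value at once.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:names}]
Fix $m$ and the parameters of the construction. The crowds do not depend on the mechanism, and the proofs use at most $\lceil e^{N/\eps}\rceil$ copies of each. So there is a number $M$, independent of the mechanism, such that every profile used above has at most $M$ bids. This includes the profiles that result from manipulations.

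Fix a pool of $M$ identifiers. On a profile with at most $M$ bids, assign distinct identifiers from the pool uniformly at random, and run the given mechanism. The resulting mechanism is symmetric over agents, individually rational, and pay-only.

Consider a manipulation $Y$ against $O$, where $O+Y$ has at most $M$ bids. Assign random identifiers to $O+Y$, and regard the identifier of the first bid in $Y$ as the manipulator's own. The FNP inequality holds for each assignment. The identifiers of $O$ and of this first bid form a uniformly random assignment for the truthful profile. Averaging therefore gives the FNP inequality for the new mechanism.

Hence all the preceding proofs apply to the new mechanism. If it has ratio $r$ on some profile, then the given mechanism has ratio at most $r$ on that profile under some assignment of identifiers.
\end{proof}

\end{document}
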